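\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[propo]{Definition}
\newtheorem{thm}[propo]{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cc}{\mathtt{cc}}
\newcommand{\hcc}{\widehat{\mathtt{cc}}}
\newcommand{\hTheta}{\widehat{\Theta}}

\title{Estimating the Number of Connected Components:\\ A Short Proof via Weak Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large graphs are often seen only through the subgraph induced by a random set of nodes. Khetan, Shah and Oh showed how to estimate the number of connected components from such a sample, given a bound on the spectral gap, and they bounded the mean squared error of their estimator. We give a short, elementary proof of their theorem. We observe that their estimator is exactly a signed count of weak walks, each divided by its probability of being observed. One counting inequality then bounds the variance, with no classification of patterns and no moment estimates for the degrees. The resulting bound for general graphs is also stronger: the factor $2^{m^2}$, where $m$ is the degree of the approximating polynomial, drops to $2^{O(m\log m)}$, and component sizes enter linearly rather than quadratically.
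\end{abstract}

\section{Introduction}
\label{sec:intro}

Sampling the nodes of a network can erase some of its components and break others into pieces. The number of components of the sample is therefore a poor guide to that of the network. Khetan, Shah and Oh \cite{KSO18} get around this by approximating the latter with a combination of traces of powers of the Laplacian, each of which can be estimated without bias. Nearly all the work in their error bound goes into the variance of the trace estimators. We show that this variance can be bounded in half a page.

\bigskip\noindent
{\bf Problem statement and our approach.}
Fix a simple graph $G=(V,E)$ with $N$ nodes and $\cc(G)$ components. A random set $\Omega$ contains each node independently with probability $p\in(0,1]$, and the induced subgraph $G_\Omega$ is observed. Throughout, we write
\[
 r\;\equiv\;(1-p)/p\;.
\]
The Laplacian $L=D-A$ has $\cc(G)$ zero eigenvalues. Suppose that the others lie in $[\alpha\beta,\beta]$, where $0<\alpha\le1$ and $\beta>0$. If $f(x)=a_1x+\dots+a_mx^m$ is close to one on $[\alpha,1]$, then $N-\Tr f(L/\beta)$ is close to $\cc(G)$. The estimator of \cite{KSO18} is
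\begin{equation}
 \hcc\;=\;\hcc(G_\Omega,\alpha,\beta,m)\;\equiv\;N-\sum_{k=1}^m\frac{a_k}{\beta^k}\,\hTheta_k(G_\Omega)\;,
 \label{eq:hcc}
\end{equation}
where $\hTheta_k(G_\Omega)$ is an unbiased estimator of $\Tr(L^k)$, the $k$-th power of the Schatten-$k$ norm.

The difficulty comes from the diagonal of $L$. Expanding the trace over closed walks produces products of degrees, and the sampled degrees are correlated. We instead write each degree as a sum over the incident edges. Every term of the trace is then $\pm1$, and it is either seen in the sample or missed. The covariance of two terms depends, up to sign, only on how many nodes they share.

\bigskip\noindent
{\bf Related work.}
The estimation problem goes back to Goodman \cite{Goo49} and Frank \cite{Fra78}, whose results cover unions of cliques and forests. Klusowski and Wu \cite{KW20} treat chordal graphs. The only earlier proof we know of the theorem considered here is the one in \cite{KSO18}. It passes through seven lemmas, first for cliques and then for general graphs. It sorts walks by their numbers of nodes and self-loops, and it uses bounds on binomial moments and on the inverse of a moment matrix.

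Our ingredients are known. Inverse probability weighting is due to Horvitz and Thompson \cite{HT52}. Weak walks were used by Reff and Rusnak \cite{RR12} to describe the entries of $L$, and by Chen, Rao, Rusnak and Yang \cite{CRRY15} to describe those of $L^k$; see also \cite{Yu16}. Uniqueness of unbiased estimators in sampling problems of this kind appears already in \cite{Goo49}.

The closest earlier variance calculation is that of Klusowski and Wu \cite[Theorem~1]{KW18}, who sum covariances over overlapping copies of one connected motif; see also \cite{BDM22}. We follow that scheme, but use a weighted count that handles all patterns and all overlap sizes together. The polynomial, the bias bound and the splitting over components are taken from \cite{KSO18}. Everything we need from these papers is proved below.

\bigskip\noindent
{\bf Contributions.}
We identify the trace estimator of \cite{KSO18} with a Horvitz--Thompson count of weak walks (Sections~\ref{sec:schatten} and~\ref{sec:degrees}), and bound its variance by a direct count (Lemma~\ref{lem:var}). This gives their theorems for general graphs and for unions of cliques by one argument, including the improved bounds they state under side conditions (Section~\ref{sec:main}). The theorem for cliques assumes that the cliques exceed a threshold size. As a complement, we show that this threshold has to depend on $m$.

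\section{Unbiased estimator of Schatten-$k$ norms via weak walks}
\label{sec:schatten}

At each step, a weak walk enters an edge at its current node and leaves by either endpoint.

\begin{definition}{\rm
A {\em closed weak walk} of length $k$ is a sequence $w=(v_1,e_1,\dots,v_k,e_k)$ of nodes and edges with $v_j,v_{j+1}\in e_j$ for every $j$, where $v_{k+1}\equiv v_1$. We allow $v_j=v_{j+1}$. Its {\em support} and {\em sign} are
\[
 S(w)\;\equiv\;e_1\cup\dots\cup e_k\;\subseteq V\;,\qquad
 \sgn(w)\;\equiv\;(-1)^{|\{j\,:\,v_j\ne v_{j+1}\}|}\;.
\]
The set of all such sequences in $G$ is denoted by $W_k(G)$.}
\end{definition}

The entry $L_{uv}$ is the number of edges containing both $u$ and $v$, taken with a plus sign if $u=v$ and a minus sign otherwise. Multiplying out gives
\[
 \Tr(L^k)\;=\;\sum_{v_1,\dots,v_k}\;\prod_{j=1}^kL_{v_jv_{j+1}}\;=\;\sum_{w\in W_k(G)}\sgn(w)\;.
\]
A weak walk of $G$ lies in $G_\Omega$ exactly when $S(w)\subseteq\Omega$, which has probability $p^{|S(w)|}$. Hence
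\begin{equation}
 \hTheta_k(G_\Omega)\;\equiv\;\sum_{w\in W_k(G_\Omega)}\frac{\sgn(w)}{p^{|S(w)|}}
 \label{eq:theta}
\end{equation}
has mean $\Tr(L^k)$. For example, if $G_\Omega$ has $n_1$ edges and $n_2$ unordered pairs of adjacent edges, then $\hTheta_2=4n_1/p^2+2n_2/p^3$.

\section{Equivalence with the estimator based on the degrees}
\label{sec:degrees}

The trace estimator in \cite{KSO18} is defined differently. We recall the definition only to check that it agrees with \eqref{eq:theta}.

Let $\pi=(v_1,\dots,v_k,v_{k+1}=v_1)$ be a sequence of nodes in which consecutive nodes are adjacent or equal, and let $V_\pi$ be its node set. Let $s_u$ count the indices $j$ with $v_j=v_{j+1}=u$, and put $U=\{u:s_u>0\}$. The term of $\Tr(L^k)$ indexed by $\pi$ is $\sgn(\pi)\prod_{u\in U}\deg(u)^{s_u}$, with the sign defined as above. The estimator of \cite{KSO18} is
\begin{equation}
 \sum_{\pi\text{ in }G_\Omega}\frac{\sgn(\pi)}{p^{|V_\pi|}}\,\theta_\pi\;,
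 \label{eq:old}
\end{equation}
with $\theta_\pi$ built as follows. For $T\subseteq U$, let $V_T$ consist of the nodes whose set of neighbors in $U$ is $T$. Substitute $\deg(u)=\sum_{T\ni u}|V_T|$ in $\prod_u\deg(u)^{s_u}$, and expand into monomials $\prod_T|V_T|^{t_T}$. Then replace each factor $|V_T|^t$ by $Q_{t,c}(|V_T\cap\Omega|)$, where $c=|V_T\cap V_\pi|$ and $Q_{t,c}$ is the polynomial of degree $t$ satisfying
\[
 \E\big[Q_{t,c}\big(c+{\rm Binom}(n-c,p)\big)\big]\;=\;n^t\qquad\text{for all }n\ge c\;.
\]
This polynomial exists because the $j$-th moment of its argument is a polynomial in $n$ with leading term $p^jn^j$.

\begin{propo}
\label{pro:same}
The estimators \eqref{eq:theta} and \eqref{eq:old} take the same value on every sample.
\end{propo}

\begin{proof}
The sets $V_T$ are disjoint. Given $V_\pi\subseteq\Omega$, the counts $|V_T\cap\Omega|$ are therefore independent, with the shifted binomial laws above. So $\theta_\pi$ has conditional mean $\prod_u\deg(u)^{s_u}$, and \eqref{eq:old} has mean $\Tr(L^k)$.

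For fixed $p$ and $k$, the difference of the two estimators is thus a function $\delta$ of the observed graph alone, with $\E[\delta(G_\Omega)]=0$ for every $G$. If $G$ were a graph with the fewest nodes such that $\delta(G)\ne0$, we would have $\E[\delta(G_\Omega)]=p^N\delta(G)\ne0$.
\end{proof}

\section{Polynomial approximation}
\label{sec:poly}

We use the polynomial for which the theorems of \cite{KSO18} are proved,
\[
 f(x)\;=\;1-\Big(1-\frac{2x}{1+\alpha}\Big)^m\;,\qquad\text{and put}\quad\gamma\;\equiv\;\frac{1-\alpha}{1+\alpha}\;.
\]
As $x$ runs from $\alpha$ to $1$, the bracket runs from $\gamma$ to $-\gamma$. Also $|a_k|\le\binom mk2^k$, and $\sum_kk\binom mk4^k=4m5^{m-1}$. Hence
\begin{equation}
 f(0)=0\;,\qquad \max_{x\in[\alpha,1]}|1-f(x)|\le\gamma^m\;,\qquad \sum_{k=1}^mk2^k|a_k|\le m5^m\;.
 \label{eq:poly}
\end{equation}
Our upper bounds use nothing else about $f$. Appendix~\ref{sec:other} extends them to every polynomial with the first two properties, which covers numerically improved choices as well.

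\section{Main results}
\label{sec:main}

Let the $i$-th component of $G$ have $\omega_i$ nodes and maximum degree $d_i$. Isolated nodes contribute nothing to \eqref{eq:theta}, so $i$ ranges only over components with $d_i\ge1$. The two guarantees of \cite{KSO18} have the common form
\begin{equation}
 \frac{\E\big[(\hcc-\cc(G))^2\big]}{\cc(G)^2}\;\le\;
 \frac{g(m)\,(1-p^m)}{\cc(G)^2\,p\,\beta^2}\sum_i\omega_i^2\Delta_i^2\Big(1+(\Delta_ip)^{1-2m}\Big)
 +\gamma^{2m}\frac{N^2}{\cc(G)^2}\;,
 \label{eq:main}
\end{equation}
with $\Delta_i=\omega_i$ for unions of cliques and $\Delta_i=d_i$ for general graphs. Below, $m\ge1$ is any integer and
\[
 K(m)\;\equiv\;m^2\,25^m\,(m+1)^m\;=\;m!\,e^{O(m)}\;.
\]

\begin{thm}
\label{thm:clique}
Let $G$ be a disjoint union of cliques with sizes between $\omega_{\min}$ and $\omega_{\max}$. Let $\beta\ge\omega_{\max}$ and $\alpha\le\omega_{\min}/\beta$. Then \eqref{eq:main} holds with $\Delta_i=\omega_i$ and $g(m)=K(m)/\omega_{\min}$. In particular, it holds with $g(m)=1$ when $\omega_{\min}>K(m)$.
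\end{thm}

The statement in \cite{KSO18} is that, for each $m$, there is a threshold $C$ such that $\omega_{\min}>C$ gives $g(m)=O(m!)$. It improves this to $g(m)=O(c^m)$ if every $i$ satisfies $\omega_i^3p\ge c_im!$ or $\omega_ip^3\le c_i/m!$. Taking $C=K(m)$ gives both assertions. Proposition~\ref{pro:lower} below shows that neither holds with $C$ independent of $m$.

The main theorem concerns arbitrary graphs. Let $d_{\max}$ be the maximum degree and $\sigma_{\min}(L)$ the smallest non-zero eigenvalue of $L$.

\begin{thm}
\label{thm:general}
Let $G$ be any graph, and let $\beta\ge2d_{\max}$ and $\alpha\le\sigma_{\min}(L)/\beta$. Then \eqref{eq:main} holds with $\Delta_i=d_i$ and $g(m)=K(m)$. Suppose further that, for positive constants $c_i$, every $i$ satisfies
\begin{equation}
 d_i^3p\;\ge\;c_i2^{m^2}\qquad\text{or}\qquad d_ip^3\;\le\;c_i/2^{m^2}\;.
 \label{eq:side}
\end{equation}
Then \eqref{eq:main} holds with $g(m)=O(1)$, where the implied constant depends only on $\kappa\equiv\min_i\min\{c_i,1/c_i\}$.
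\end{thm}

Under the same hypotheses, \cite{KSO18} states $g(m)=O(2^{m^2})$ and $g(m)=O(c^m)$, respectively. Since $K(m)=2^{O(m\log m)}$, Theorem~\ref{thm:general} contains both. We derive the two theorems in Section~\ref{sec:proofs} from a single sharper inequality, \eqref{eq:sharp}.

The last result is not used in those proofs. It shows that the ratio $K(m)/\omega_{\min}$ is the right one up to a factor $e^{O(m)}$.

\begin{propo}
\label{pro:lower}
Let $G$ be a clique on $\omega\ge(m+1)(m+2)$ nodes, and take $\beta=\omega$, $\alpha=1/3$ and $p=1/\omega$. If \eqref{eq:main} holds with $\Delta_1=\omega$, then $g(m)\ge2^mm!/(4\omega)$.
\end{propo}

The proof is in Appendix~\ref{sec:lower}. The choice $\omega=(m+1)(m+2)$ rules out $g(m)=O(m!)$ with an absolute threshold $C$. For large $m$, the choice $\omega=\lceil\sqrt{m!}\,\rceil$ meets both side conditions for cliques with $c_1=1$, and likewise rules out $g(m)=O(c^m)$.

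\section{Conclusion}

Once degrees are expanded into edges, the estimator of Khetan, Shah and Oh becomes a signed sum of normalized indicators, and its variance is bounded by counting pairs of weak walks that meet. The count uses only the maximum degree, so cliques need no separate treatment. The spectral gap is needed only for the bias.

\section{Proofs}
\label{sec:proofs}

In both theorems, $d_i\le\Delta_i\le\beta$ and the non-zero eigenvalues of $L$ lie in $[\alpha\beta,\beta]$. Indeed, for a union of cliques these eigenvalues are the $\omega_i$, and for any graph they are at most $2d_{\max}$ by Gershgorin's theorem. Since each $\hTheta_k$ is unbiased, $\E[\hcc]=\sum_\lambda(1-f(\lambda/\beta))$, summed over the $N$ eigenvalues of $L$. By \eqref{eq:poly}, each zero eigenvalue contributes one, and each other eigenvalue contributes at most $\gamma^m$ in absolute value. Hence
\begin{equation}
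 \big|\E[\hcc]-\cc(G)\big|\;\le\;\gamma^mN\;.
 \label{eq:bias}
\end{equation}

\subsection{Proof of Theorems \ref{thm:clique} and \ref{thm:general}}

The variance is controlled by one lemma, proved in Section~\ref{sec:var}.

\begin{lemma}
\label{lem:var}
If a graph $H$ has $\omega$ nodes, all of degree at most $\Delta$, then
\[
 \Var\big(\hTheta_k(H_\Omega)\big)\;\le\;r\,\omega\,k^2\,4^k\,\Delta^k(\Delta+kr)^k\;.
\]
\end{lemma}

Apply the lemma to the $i$-th component. As $\Delta_i\le\beta$ and $1\le k\le m$, the standard deviation of its contribution to $\hTheta_k/\beta^k$ is at most
\[
 k2^k\,\sqrt{r\omega_i}\;\frac{\Delta_i}{\beta}\Big(1+\frac{mr}{\Delta_i}\Big)^{m/2}\;.
\]
Multiply by $|a_k|$ and sum over $k$, using the triangle inequality for standard deviations and \eqref{eq:poly}. Every weak walk stays in one component, so different components contribute independently and their variances add. Together with \eqref{eq:bias}, this gives
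\begin{equation}
 \E\big[(\hcc-\cc(G))^2\big]\;\le\;
 m^2\,25^m\,\frac{r}{\beta^2}\sum_i\omega_i\Delta_i^2\Big(1+\frac{mr}{\Delta_i}\Big)^m+\gamma^{2m}N^2\;.
 \label{eq:sharp}
\end{equation}

It remains to compare \eqref{eq:sharp} with \eqref{eq:main}. Put $u_i=\max\{1,1/(\Delta_ip)\}$. Then
\[
 r\le\frac{1-p^m}{p}\;,\qquad 1+\frac{mr}{\Delta_i}\le(m+1)u_i\;,\qquad u_i^{2m-1}\le1+(\Delta_ip)^{1-2m}\;,
\]
so \eqref{eq:main} holds whenever
\[
 g(m)\;\ge\;\frac{K(m)}{\omega_i\,u_i^{m-1}}\qquad\text{for every }i\;.
\]
Since $u_i\ge1$, this proves Theorem~\ref{thm:clique} and the first part of Theorem~\ref{thm:general}. For the second part, take $g(1)=K(1)$. If $m\ge2$, either alternative in \eqref{eq:side} gives
\[
 \omega_iu_i^{m-1}\;\ge\;d_iu_i\;=\;\max\{d_i,1/p\}\;\ge\;\kappa^{1/3}\,2^{m^2/3}\;.
\]
We may therefore take $g(m)=\kappa^{-1/3}K(m)2^{-m^2/3}$, which is bounded in $m$. \qed

\subsection{Proof of Lemma \ref{lem:var}}
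\label{sec:var}

For a node $x$, let $W_x$ be the set of $w\in W_k(H)$ with $x\in S(w)$. We claim that, for every set $B$ of nodes with $x\notin B$,
\begin{equation}
 \sum_{w\in W_x}p^{-|B\cap S(w)|}\;\le\;k\,2^k\,(\Delta+|B|r)^k\;.
 \label{eq:count}
\end{equation}
Cyclic shifts preserve the support, so at the cost of the factor $k$ we may assume $x\in e_1$. Such a walk is determined by successively choosing a neighbor $y_1$ of $x$, an endpoint $v_2$ of $e_1=\{x,y_1\}$, a neighbor $y_2$ of $v_2$, an endpoint $v_3$ of $e_2=\{v_2,y_2\}$, and so on up to $v_{k+1}=v_1$. Its support is $\{x,y_1,\dots,y_k\}$; in particular, $|S(w)|\le k+1$.

Give the choice of $y_j$ weight $1/p=1+r$ if $y_j\in B$, and weight one otherwise. The product of the weights is at least $p^{-|B\cap S(w)|}$. Whatever the earlier choices, the options for $y_j$ have total weight at most $\Delta+|B|r$, and there are at most two options for $v_{j+1}$. This proves \eqref{eq:count}.

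Now write $\hTheta_k(H_\Omega)=\sum_{w\in W_k(H)}\sgn(w)Z_w$, where $Z_w=p^{-|S(w)|}\,\ind(S(w)\subseteq\Omega)$. If $S(w)$ and $S(w')$ share exactly $j$ nodes, then
\[
 0\;\le\;\Cov(Z_w,Z_{w'})\;=\;p^{-j}-1\;=\;r\sum_{l=0}^{j-1}p^{-l}\;\le\;r\,j\,p^{-(j-1)}\;.
\]
Drop the signs, and write the factor $j$ as a sum over the shared nodes $x$:
\[
 \Var\big(\hTheta_k(H_\Omega)\big)\;\le\;r\sum_x\;\sum_{w\in W_x}\;\sum_{w'\in W_x}p^{-|(S(w)\setminus\{x\})\cap S(w')|}\;.
\]
By \eqref{eq:count} with $B=S(w)\setminus\{x\}$, the innermost sum is at most $k2^k(\Delta+kr)^k$. By \eqref{eq:count} with $B=\emptyset$, we have $|W_x|\le k2^k\Delta^k$. There are $\omega$ choices of $x$, and the lemma follows. \qed

\appendix
\section*{Appendix}
\section{Complements}

The proofs of Theorems~\ref{thm:clique} and~\ref{thm:general} do not depend on this appendix.

\subsection{Proof of Proposition \ref{pro:lower}}
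\label{sec:lower}

The variables $Y_v=\ind(v\in\Omega)/p-1$ are independent, with mean zero and variance $r=\omega-1$. Since $Z_w=\prod_{v\in S(w)}(1+Y_v)$, the estimator $\hcc$ is a linear combination of the orthogonal monomials $\prod_{v\in B}Y_v$. When $|B|=m+1$, only weak walks of length $m$ with support $B$ contribute to this monomial.

The edges of such a walk connect $m+1$ nodes, so they are distinct and form a tree. A closed walk crosses each edge of a tree an even number of times, so this one crosses none. It thus stays at one node of $B$ and lists the edges to the other $m$ nodes in some order. There are $(m+1)!$ such walks, all of sign $+1$. Keeping only these monomials, and using $|a_m|=(3/2)^m$, we get
\begin{align*}
 \Var(\hcc)\;&\ge\;\binom{\omega}{m+1}\bigg((m+1)!\Big(\frac{3}{2\omega}\Big)^m\bigg)^2(\omega-1)^{m+1}\\
 &=\;(m+1)!\,\Big(\frac94\Big)^m\omega^2\prod_{j=0}^m\Big(1-\frac j\omega\Big)\Big(1-\frac1\omega\Big)
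 \;\ge\;2^m\,m!\,\omega^2\;,
\end{align*}
because the product is at least $1-(m+1)(m+2)/(2\omega)\ge1/2$. The right-hand side of \eqref{eq:main} is at most $2g(m)\omega^3+\omega^2$. Therefore $2g(m)\omega\ge2^mm!-1\ge2^{m-1}m!$. \qed

\subsection{Other polynomial approximations}
\label{sec:other}

Let $\alpha<1$, and let $f$ be any polynomial of degree at most $m$ with the first two properties in \eqref{eq:poly}. Interpolate $1-f$ at the points $\alpha+jh\in[0,1]$, where $0\le j\le m$ and $h=(1-\alpha)/m$. The coefficient of $x^k$ in the $j$-th Lagrange basis polynomial has absolute value at most $\binom mk/(h^mj!\,(m-j)!)$. Summing over $j$ gives
\[
 |a_k|\;\le\;\binom mk\frac{(2\gamma/h)^m}{m!}\;\le\;\binom mk(2e)^m\;,
 \qquad\text{so}\qquad
 \sum_{k=1}^mk2^k|a_k|\;\le\;m\,(6e)^m\;.
\]
Thus \eqref{eq:sharp} and Theorems~\ref{thm:clique} and~\ref{thm:general} hold for $f$, with $25^m$ replaced by $(6e)^{2m}$ in \eqref{eq:sharp} and in $K(m)$.

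\end{document}
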